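\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Utilization of Caches between the Set-Associative and the Skewed-Associative Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cache with $p$ equal, uniformly addressed banks offers every page one location in each bank. Suppose that an empty cache of size $N$ receives $N$ random pages and that the banks are tried in a fixed order. The fraction $\alpha$ that gets used as $N\to\infty$ is known when the $p$ indices of a page are equal and when they are independent. We study all the choices in between through an exact mapping to a growing surface. We prove that equal indices are the worst choice and independent indices the best. Among XOR indexing schemes that read $s$ address bits more than the length of an index, we find an optimal one for every $p$ and $s$. One extra bit already lowers $1-\alpha$ from about $(2\pi p)^{-1/2}$ to below $1.2/p$. If instead the indices of a page must lie within a distance $R\ge1$ of each other, the least possible $1-\alpha$ is $p^{-1}+p^{-3/4}R^{-1/2}$, up to a factor $O(\sqrt{\log p})$.
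\end{abstract}

\maketitle

A {\em cache} keeps a small number of pages of the main memory where they can be reached quickly. To make the search for a page cheap, the cache is usually cut into {\em banks}, and a page may occupy only one slot in each bank. The position of this slot, its {\em index}, is computed from the address of the page. The price is that a page can be turned away while other slots are still empty.

How much space is lost depends on how the indices in different banks are related. A {\em set-associative} cache uses the same index in all banks, and a {\em skewed-associative} cache uses different ones~\cite{Seznec}. Majumdar and Radhakrishnan~\cite{MR} compared the two through a {\em performance factor} $\alpha$. For two banks they found $\alpha=0.7293\ldots$ with equal indices and $\alpha=0.7716\ldots$ with independent indices. Independence, however, takes a fresh group of address bits for every bank, and it scatters the slots of a page over the whole cache. In this Letter we ask what happens between these two cases. Can a poor skewing be worse than none? What is the best skewing if only a few extra address bits may be read, or if the slots of a page must stay close together?

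Let the cache have $p\ge2$ banks of $N'=2^n$ slots each, and put $N=pN'$. We call the part of the address from which the indices are computed the {\em type} of the page. A {\em skewing} consists of a finite set $\Omega$ of types and index functions $b_1,\ldots,b_p:\Omega\to\{0,\ldots,N'-1\}$, each of which takes every value the same number $r$ of times. The cache starts empty and receives $N$ distinct pages with independent, uniformly distributed types. A page of type $\omega$ tries slot $b_1(\omega)$ of bank 1, then slot $b_2(\omega)$ of bank 2, and so on, and takes the first empty one. If there is none, it is discarded. (Letting it replace another page would leave the same slots occupied.) As in Ref.~\cite{MR}, $\alpha$ is the expected fraction of occupied slots at the end, in the limit $N\to\infty$ at fixed $p$. If this limit does not exist for a sequence of skewings, our bounds hold for all limit points.

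A skewing is {\em linear with $s$ extra bits} if $\Omega=\{0,1\}^{n+s}$ and every bit of every index is an XOR of bits of $\omega$. Then $r=2^s$. A skewing has {\em range} $R$, where $R\ge1$ is an integer, if $b_j(\omega)$ and $b_k(\omega)$ are within distance $R$ modulo $N'$ for all $j,k,\omega$. Both $s$ and $R$ stay fixed as $N\to\infty$. We need four particular skewings. The first two keep their names from Ref.~\cite{MR}.

\medskip
\noindent{\bf Strategy B:} The $p$ indices are independent.

\noindent{\bf Strategy C:} The $p$ indices are equal.

\noindent{\bf Strategy D:} The type has $n+s$ bits, of which the first $ps$ are divided into $p$ blocks of $s$ bits. The index $b_k(\omega)$ is $\omega$ with its $k$-th block {\em deleted}. This skewing is linear with $s$ extra bits.

\noindent{\bf Strategy L:} Let $q$ be the largest power of two with $2q-1\le R$, so that $q>R/4$. A type is a triple $(z,u,v)$, with $z$ an integer modulo $2N'/q$ and $0\le u,v<q$. Only two index functions are used,
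\[
\beta=q\lfloor z/2\rfloor+u,\qquad \beta'=q\lfloor (z+1)/2\rfloor+v \pmod{N'} .
\]
The first $T=\lceil7\ln p\rceil$ banks use $\beta$, the next $T$ use $\beta'$, and so on alternately until the banks run out. This {\em local} skewing has range $R$.

\medskip
Put $\psi(x)=x-1+e^{-x}$, and let $c_p$ be the number obtained by applying $\psi$ to $p$, $p$ times in succession. We prove the following.

\medskip
\noindent{\bf Result 1:} {\em Every skewing satisfies}
\begin{equation}
1-\frac{p^pe^{-p}}{p!}=\alpha_C\ \le\ \alpha\ \le\ \alpha_B=1-\frac{c_p}{p}.
\label{r1}
\end{equation}
Here $1-\alpha_C\sim(2\pi p)^{-1/2}$ for large $p$, while $1/e\le c_p<0.508$.

\medskip
\noindent{\bf Result 2:} {\em For all $p$ and $s$, Strategy D has the largest performance factor among the linear skewings with $s$ extra bits. For every $s\ge1$,}
\begin{equation}
1-\alpha_D<\frac{1.2}{p}.
\label{r2}
\end{equation}

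\noindent{\bf Result 3:} {\em Every skewing of range $R$, linear or not and with any number of types, satisfies}
\begin{equation}
1-\alpha\ \ge\ \frac{1}{2000\,p^{3/4}R^{1/2}} .
\label{r3a}
\end{equation}
{\em Strategy L satisfies}
\begin{equation}
1-\alpha_L\ \le\ \frac{1+\sqrt T}{p}+\frac{\sqrt2\,T^{1/4}}{p^{3/4}R^{1/2}},\qquad T=\lceil7\ln p\rceil .
\label{r3b}
\end{equation}

Thus a single extra address bit gives the full benefit of skewing, up to a constant factor. A bounded range does not: the best skewing of a fixed range wastes a fraction $p^{-3/4+o(1)}$, and a waste $O(1/p)$ needs a range of order at least $\sqrt p$.

Several earlier results are close to these. Strategy B is a multilevel hash table~\cite{BK}, and its analysis by a recursion is standard. Kanizo, Hay and Keslassy~\cite{KHK} proved optimality results for such tables when the mean number of memory accesses is limited. Levels of unequal size, which we do not allow, can waste far less space~\cite{FKK}. The left-hand side of Eq.~(\ref{r1}) is known as a guarantee for {\em randomized} placement rules on regular instances~\cite{BaK,Huang}. Here it is proved for the fixed order of the banks. Mitzenmacher~\cite{Mitz} showed that two full indices can imitate many independent ones, whereas Result 2 concerns one index and a few bits.

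When two index functions alternate from bank to bank, our process is two-choice allocation on a graph, which is well balanced on expanders~\cite{PTW}. For two choices on a cycle, Okechukwu~\cite{Oke} showed that local rules spread influence only diffusively, and deduced that the gap between the loads eventually reaches the order of the square root of the length. The same mechanism underlies Eq.~(\ref{r3a}), but we must treat $p$ arbitrary index functions, any range and a finite time. Processes in which neighbouring loads are averaged exactly, like the one we use for comparison in proving Eq.~(\ref{r3b}), were studied in Refs.~\cite{ANS,Kra}. Our exponent $3/4$ is $1-1/4$, where $1/4$ is the growth exponent of the one-dimensional Edwards--Wilkinson surface~\cite{EW}.

\medskip
We begin with the mapping to a surface. For $A\subseteq\Omega$ write $\int_Af=r^{-1}\sum_{\omega\in A}f(\omega)$ and $|A|=\int_A1$. An integral without a subscript is over $\Omega$, and $\|f\|^2=\int f^2$. We identify a slot $Q$ with its {\em cell}, the set of the $r$ types that may use it. The cells of each bank partition $\Omega$, and $|Q|=1$. For a random function $f$, we write $\av f=\E\int f/N'$ for its expectation at a uniformly random type.

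Let the pages of each type arrive as an independent Poisson process of rate $1/r$. The number of pages up to time $p$ is then Poisson with mean $N$, and differs from $N$ by at most $\sqrt N$ on average. Since an additional page fills at most one slot, we may compute $\alpha$ from the state at time $p$.

Let the arrivals continue forever, and define the {\em height} $h_k(\omega)$ as the first time at which the slots of $\omega$ in banks $1,\ldots,k$ are all occupied. We set $h_0=0$. If slot $Q$ of bank $k$ is filled at time $\tau_Q$, then
\begin{equation}
h_k=\max(h_{k-1},\tau_Q)\ \text{ on }Q,\qquad \int_Q(\tau_Q-h_{k-1})_+=w_Q,
\label{pour}
\end{equation}
where $x_+=\max(x,0)$ and the second equation defines $w_Q$. In words, a volume $w_Q$ of water is poured on the cell, settles in its lowest parts and freezes.

The volumes $w_Q$ of all $N$ slots are {\em independent exponential variables of mean one}. To see this, reveal the arrivals of every type $\omega$ up to time $h_{k-1}(\omega)$, and assume inductively that the later arrivals are still independent Poisson processes. These later pages are exactly the ones that reach bank $k$. Those reaching $Q$ form a Poisson process whose mean count up to time $t$ is $\int_Q(t-h_{k-1})_+$. Its first point is $\tau_Q$, so $w_Q$ is exponential with mean one whatever has been revealed. Different cells of the bank are disjoint, so their volumes are independent. The strong Markov property at $\tau_Q$, applied in each cell, shows that the arrivals after $h_k(\omega)$ are again independent Poisson processes. This completes the induction.

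The discarded pages of type $\omega$ are those that arrive after $h_p(\omega)$. The expected number of pages discarded up to time $p$ is therefore $N'\av{(p-h_p)_+}$. Since $\av{h_k}=k$, we obtain
\begin{equation}
1-\alpha=\frac{\av{(p-h_p)_+}}{p}=\frac{\av{|h_p-p|}}{2p},
\label{rough}
\end{equation}
with the limit $N\to\infty$ understood. The wasted space is thus measured by the roughness of the surface after $p$ steps of growth.

We shall use three properties of pouring.

(i) The new heights are continuous, piecewise linear, nondecreasing functions of the old heights and of the volume. Adding a constant to the old heights adds it to the new ones. Two successive pourings on a cell equal one pouring of the total volume. These facts are immediate from Eq.~(\ref{pour}).

(ii) If $W$ denotes the pouring of a fixed volume on $Q$, then $\int_Q|Wx-Wy|\le\int_Q|x-y|$. Indeed, as in Ref.~\cite{CT}, monotonicity gives $\int_Q(Wx-Wy)_+\le\int_Q[W\max(x,y)-Wy]=\int_Q(x-y)_+$, and likewise with $x$ and $y$ exchanged.

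(iii) On a cell $Q$ of bank $k$ put $\rho=h_{k-1}+w_Q-h_k$. Then $\int_Q\rho=0$, and $\rho=w_Q\ge0$ wherever $h_k>\tau_Q$. Hence for every nondecreasing function $F$,
\begin{equation}
\int_QF(h_k)\rho=\int_Q[F(h_k)-F(\tau_Q)]\rho\ \ge\ 0 .
\label{key}
\end{equation}

\medskip
Result 1 now follows by elementary arguments. For convex $f$ with right derivative $f'$ we have $f(h_{k-1}+w_Q)\ge f(h_k)+f'(h_k)\rho$. By Eq.~(\ref{key}), $\int_Qf(h_k)\le\int_Qf(h_{k-1}+w_Q)$. The function $x\mapsto\E f(x+w_Q)$ is again convex, so we can iterate to get
\begin{equation}
\av{f(h_k)}\le\av{f(h_j+\Gamma_{k-j})},\qquad j\le k,
\label{cx}
\end{equation}
where $\Gamma_l$ is a sum of $l$ independent exponential variables of mean one, independent of $h_j$. For Strategy C the surface is flat on every cell and equality holds. Taking $j=0$, $k=p$ and $f(x)=(p-x)_+$ gives $\alpha\ge\alpha_C$. Moreover,
\[
1-\alpha_C=p^{-1}\E(p-\Gamma_p)_+=\Pr[\Gamma_p\le p]-\Pr[\Gamma_{p+1}\le p]=p^pe^{-p}/p! .
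\]

For the other bound let $m_k=\av{(p-h_k)_+}$, so that $m_kN'$ is the expected number of pages that pass the first $k$ banks by time $p$. On a cell $Q$ of bank $k$, the free volume below level $p$ is $\Lambda_Q=\int_Q(p-h_{k-1})_+$ before the pouring and $(\Lambda_Q-w_Q)_+$ after it. The latter has conditional mean $\psi(\Lambda_Q)$. As $\psi$ is convex, $m_k\ge\psi(m_{k-1})$. As $\psi$ is increasing on $[0,\infty)$ and $m_0=p$, we get $m_p\ge c_p$. In Strategy B the pages that reach a bank choose their slots independently and uniformly. By the law of large numbers, if $xN'+o(N')$ pages reach it, then $\psi(x)N'+o(N')$ pass it. Hence $m_p\to c_p$ for Strategy B, and Eq.~(\ref{r1}) is proved.

Since $\psi(p+1)=p+e^{-p-1}$ and $0\le\psi'\le1$, we have $0\le c_{p+1}-c_p\le e^{-p-1}$. With $c_1=1/e$ and $c_4=0.4968\ldots$ this gives the stated bounds on $c_p$. Its limit is about $0.503$. The coefficient $1/(e-1)=0.581\ldots$ given for large $p$ in Ref.~\cite{MR} is therefore slightly too large.

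\medskip
We turn next to Result 2. Write $X\preceq Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$. By approximation, it suffices to test smooth convex $f$ with bounded derivative. For such an $f$ and a fixed volume $w$, consider a cell with heights $x_1,\ldots,x_r$ and resulting water level $\tau$, and put
\[
\Phi(x_1,\ldots,x_r)=\sum_{i}f(\max(x_i,\tau)).
\]
Raising a submerged $x_i$ by a small $\epsilon$ raises $\tau$ by $\epsilon$ divided by the number of submerged types. Raising any other $x_i$ leaves $\tau$ unchanged. Hence
\begin{equation}
\partial_i\Phi=f'(\max(x_i,\tau)).
\label{grad}
\end{equation}
By (i), this is continuous and nondecreasing in {\em all} of $x_1,\ldots,x_r$. In particular, $\Phi$ is convex in each variable.

For a random variable $X$, let $\mathcal WX$ be the height of one type after an independent exponential volume has been poured on $r$ independent copies of $X$. Then $\E f(\mathcal WX)=\E\Phi/r$. Replacing the $r$ copies one at a time shows that
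\begin{equation}
X\preceq Y\quad\Longrightarrow\quad\mathcal WX\preceq\mathcal WY .
\label{mono}
\end{equation}
Define $X_0=0$ and $X_k=\mathcal WX_{k-1}$.

In Strategy D, $h_{k-1}(\omega)$ depends only on volumes poured on types that agree with $\omega$ outside the first $k-1$ blocks. The $r$ types of a cell of bank $k$ differ in the $k$-th block, so their heights depend on disjoint sets of volumes. By induction, $h_k(\omega)$ has the law of $X_k$, and
\begin{equation}
\alpha_D=1-p^{-1}\E(p-X_p)_+ .
\label{aD}
\end{equation}

Now take any linear skewing with $s$ extra bits. The cells of each bank are the cosets of a subspace, and translations of $\Omega$ permute them. So the law of $h_k(\omega)$ is the same for all $\omega$. Let $H_k$ have this law. Let $x_1,\ldots,x_r$ be the heights $h_{k-1}$ on a cell of bank $k$, and let $x_1'$ be a copy of $x_1$ independent of all of them. For fixed $w$,
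\[
\E\Phi(x_1,x_2,\ldots,x_r)-\E\Phi(x_1',x_2,\ldots,x_r)
=\int_0^\infty\operatorname{Cov}\big(\mathbf 1[x_1>t],\,\partial_1\Phi(t,x_2,\ldots,x_r)\big)\,dt .
\]
Harris's inequality~\cite{Harris} states that two bounded nondecreasing functions of independent real random variables have nonnegative covariance. By (i) and Eq.~(\ref{grad}) it applies here, so the right-hand side is nonnegative. (This is the known comparison of associated variables with independent ones~\cite{CV}.) The vector $(x_1',x_2,\ldots,x_r)$ is again a nondecreasing function of independent variables, so we can go on to replace $x_2,\ldots,x_r$. Averaging over $w$ gives $\mathcal WH_{k-1}\preceq H_k$. With Eq.~(\ref{mono}), induction yields $X_p\preceq H_p$. Then $\alpha\le\alpha_D$ by Eqs.~(\ref{rough}) and (\ref{aD}).

A linear skewing may ignore some bits, so $\alpha_D$ is nondecreasing in $s$, and it suffices to prove Eq.~(\ref{r2}) for $s=1$. Since $X_0+1\preceq X_1$, Eq.~(\ref{mono}) and (i) give $X_k+1\preceq X_{k+1}$ for all $k$. Thus $\Var X_k$ is nondecreasing. Write two independent copies of $X_k$ as $a\pm d$ with $d\ge0$, so that $\Var a=\E d^2=\frac12\Var X_k$. Pouring a volume $w$ turns them into $a+w\pm(d-w)_+$. Since $\int_0^d(d-w)^2e^{-w}dw=d^2-2\psi(d)$, we find
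\[
\Var X_{k+1}=\Var X_k+1-2\E\psi(d).
\]
Therefore $\psi(\E d)\le\E\psi(d)\le\frac12$. As $\psi(1.2)=0.5011\ldots$, this gives $\E d<1.2$ for every $k$. By Jensen's inequality $\E|X_k-k|\le2\E d$, and Eq.~(\ref{r2}) follows from Eq.~(\ref{rough}).

For two banks the optimum has a simple closed form. In Strategy D, a given slot of the second bank is fed by $r$ slots of the first. Each of these receives a Poisson number of pages with mean 2 and passes on all but the first. Each page passed on goes to the given slot with probability $1/r$. Computing the probability that none does, we get for $r=2^s\ge2$
\[
\alpha_D=1-\frac12\left[e^{-2}+\Big(\frac{re^{-2/r}-e^{-2}}{r-1}\Big)^{r}\right].
\]
This is $0.7520\ldots$ for one extra bit and $0.7623\ldots$ for two. The second value already exceeds the $0.7615\ldots$ of the hash-rehash strategy~\cite{MR}, which reads two full indices.

\medskip
The lower bound in Result 3 takes more work. We show that extra water poured on a stretch of length much larger than $R\sqrt p$ mostly stays near it. The height of the stretch then inherits the fluctuations of the total volume poured there.

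We first bound the increments of the surface. On a cell of bank $k$ we have $\int_Q\rho^2=\int_Q(h_k-h_{k-1})^2-w_Q^2$. Expanding the square and using Eq.~(\ref{key}) with $F(x)=x-k$ gives
\[
\int_Q(h_{k-1}+w_Q-k)^2\ \ge\ \int_Q(h_k-k)^2+\int_Q(h_k-h_{k-1})^2-w_Q^2 .
\]
With $V_k=\av{(h_k-k)^2}$, the average of this inequality is $V_{k-1}+1\ge V_k+\av{(h_k-h_{k-1})^2}-2$. Summing over $k$,
\begin{equation}
\sum_{k=1}^p\av{(h_k-h_{k-1})^2}\le3p .
\label{energy}
\end{equation}

Next we linearize the growth. Let $S_Q=\{\omega\in Q:h_{k-1}(\omega)<\tau_Q\}$ be the submerged part of a cell $Q$ of bank $k$. Almost surely no old height in $Q$ equals $\tau_Q$. Differentiating Eq.~(\ref{pour}) then gives
\begin{equation}
\delta h_k=P_k\,\delta h_{k-1}+\sum_{Q\text{ in bank }k}\frac{\mathbf 1_{S_Q}}{|S_Q|}\,\delta w_Q .
\label{lin}
\end{equation}
Here $P_k$ replaces a function by its mean on each $S_Q$ and leaves it unchanged elsewhere. Although $P_k$ is random, it is always an orthogonal projection.

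Put $L=\lceil100R\sqrt p\rceil$ and take $N'\ge10L$. Let $I$ be an interval of $L$ consecutive indices modulo $N'$, placed uniformly at random and independently of the volumes. Let $\chi(i)$ be $1$ within distance $R$ of $I$ and fall linearly to $0$ over a further distance $L$. Then $\sum_i\chi(i)\le3L$. Define $\phi(\omega)=\chi(b_1(\omega))$ and
\begin{equation}
Y=\int\phi\,(h_p-p),\qquad\text{so that}\qquad \E|Y|\le3L\,\av{|h_p-p|}.
\label{Y}
\end{equation}

Because the range is $R$, we have $\phi=1$ on every cell with index in $I$. On a cell with index $i$ we have $|\phi-\chi(i)|\le R/L$, and this difference vanishes on all but at most $2(L+2R)\le3L$ cells of a bank. Functions constant on the cells of bank $k$ are fixed by $P_k$, so $\|\phi-P_k\phi\|^2\le3R^2/L$. Put $\phi_p=\phi$ and $\phi_{k-1}=P_k\phi_k$. The two terms on the right of
\[
\phi-\phi_{k-1}=(\phi-P_k\phi)+P_k(\phi-\phi_k)
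\]
are orthogonal. Hence, for every realization and every $k$,
\begin{equation}
\|\phi-\phi_k\|^2\le3pR^2/L .
\label{diff}
\end{equation}

There are $M=pL$ slots with index in $I$. Let $Z$ be the sum of their volumes. It has the law of $\Gamma_M$, whose density is at most $[2\pi(M-1)]^{-1/2}\le M^{-1/2}$. It is independent of the collection formed by $I$, the ratios $w_Q/Z$ of these slots and all other volumes. Holding this collection fixed, we regard $Y$ as a function of $Z$. By (i) it is continuous, piecewise linear and nondecreasing. By Eq.~(\ref{lin}), almost surely
\[
Z\,\frac{dY}{dZ}=\sum_{k=1}^p\int\phi_k\,g_k,\qquad
g_k=\sum_{Q}\frac{w_Q}{|S_Q|}\,\mathbf 1_{S_Q},
\]
where the last sum is over the cells of bank $k$ with index in $I$. Since $\sum_k\int\phi\,g_k=Z$, Eq.~(\ref{diff}) gives
\[
\frac{dY}{dZ}\ge1-\frac{\Delta}{Z},\qquad \Delta=\Big(\frac{3pR^2}{L}\Big)^{1/2}\sum_{k=1}^p\|g_k\| .
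\]
Now $g_k$ is $P_k$ applied to the restriction of $h_k-h_{k-1}$ to the cells with index in $I$. Each index lies in $I$ with probability $L/N'$, so $\E\|g_k\|^2\le L\av{(h_k-h_{k-1})^2}$. The Cauchy--Schwarz inequality and Eq.~(\ref{energy}) yield
\[
\E\Delta\le(3pR^2/L)^{1/2}(3p^2L)^{1/2}=3Rp^{3/2}\le0.03\,M .
\]
Thus $\Pr[\Delta>M/4]\le0.12$. By Chebyshev's inequality, $\Pr[Z<M/2]\le4/M\le0.04$. So $dY/dZ\ge\frac12$ with probability at least $\frac34$.

On the other hand, $Y$ is nondecreasing in $Z$. The values of $Z$ at which both $|Y|\le\sqrt M/16$ and $dY/dZ\ge\frac12$ therefore form a set of length at most $\sqrt M/4$, which has probability at most $\frac14$. It follows that $|Y|>\sqrt M/16$ with probability at least $\frac12$, and $\E|Y|\ge\sqrt M/32$. By Eq.~(\ref{Y}),
\[
\av{|h_p-p|}\ge\frac1{96}\sqrt{p/L}.
\]
Since $L\le101R\sqrt p$, Eq.~(\ref{rough}) now gives Eq.~(\ref{r3a}).

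\medskip
It remains to analyze Strategy L. By (i), the $j$-th run of $T$ banks acts as a single pouring on each of its cells, with a volume $G_j$ distributed as $\Gamma_T$. We shall see that this almost always submerges the whole cell. We therefore compare $h_{jT}$ with the linear surface
\[
\lambda_0=0,\qquad\lambda_j=A_j\lambda_{j-1}+G_j,\qquad 1\le j\le J=\lfloor p/T\rfloor ,
\]
where $A_j$ averages over the cells of run $j$ and $G_j$ is regarded as a function constant on these cells.

Take the cells of $\beta$ and of $\beta'$ as vertices, and the types as edges. This graph is a ring of groups of $q$ vertices, in which neighbouring groups are completely joined. The rotation $z\to z+2$, the reflection $z\to1-z$ and the permutations of the values of $u$ and of $v$ preserve both partitions. Together they take any type to any other, so all types are equivalent.

The coefficient with which a volume of run $j-l$ enters $\lambda_j(\omega)$ is an $l$-step transition probability of the simple random walk on this graph. The squares of these probabilities sum to $1$ for $l=0$. For $1\le l\le p$ and large $N'$, they sum to $q^{-1}4^{-l}\binom{2l}{l}\le1/(q\sqrt l)$. Hence $\sigma_j^2=\av{(\lambda_j-jT)^2}$ is nondecreasing in $j$, and
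\begin{equation}
\sigma_J^2\le T\big(1+2\sqrt J/q\big)\le T+8\sqrt{pT}/R .
\label{ew}
\end{equation}

Put $\xi_j=\lambda_{j-1}-A_j\lambda_{j-1}$. Since $A_j$ is an orthogonal projection, $\sigma_j^2=\sigma_{j-1}^2-\av{\xi_j^2}+T$. So $\av{\xi_j^2}\le T$, and by symmetry $\E\xi_j(\omega)^2\le T$ for every $\omega$. Thus $\xi_j(\omega)=\sum_Qa_Q(w_Q-1)$ with $\sum_Qa_Q^2\le T$, the sum being over slots of earlier runs. Each $a_Q$ is a difference of two probabilities, so $|a_Q|\le1$. For $|t|\le\frac12$ we have $\E e^{t(w_Q-1)}=e^{-t}/(1-t)\le e^{t^2}$. As $G_j$ is independent of $\xi_j$,
\begin{equation}
\av{(\xi_j-G_j)_+}\le\av{e^{(\xi_j-G_j)/2}}\le e^{T/4}(2/3)^T\le e^{-T/7}\le1/p .
\label{tail}
\end{equation}

Suppose that we pour $G_j$ on the surface $\lambda_{j-1}$. On a cell $Q$, the result has mean equal to the constant $\lambda_j$, and its water level is at most $\lambda_j$. Its $L^1$ distance from $\lambda_j$ on $Q$ is therefore $2\int_Q(\lambda_{j-1}-\lambda_j)_+=2\int_Q(\xi_j-G_j)_+$. Pouring the same volumes on $h_{(j-1)T}$ gives $h_{jT}$. By (ii) and Eq.~(\ref{tail}),
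\[
\av{|h_{jT}-\lambda_j|}\le\av{|h_{(j-1)T}-\lambda_{j-1}|}+2/p ,
\]
and so $\av{|h_{JT}-\lambda_J|}\le2$. Fewer than $T$ banks remain after the last complete run. By Eq.~(\ref{cx}) with $f(x)=|x-p|$, they add at most $\sqrt T$ to the roughness. Using Eq.~(\ref{ew}), we obtain
\[
\av{|h_p-p|}\le2+\sqrt T+\sigma_J\le2+2\sqrt T+\sqrt8\,(pT)^{1/4}R^{-1/2}.
\]
Dividing by $2p$ gives Eq.~(\ref{r3b}).

\medskip
To summarize, the space wasted by a cache with $p$ equal banks tried in a fixed order is given exactly by the roughness of a surface grown for $p$ steps. The wasted fraction is of order $p^{-1/2}$ without skewing, and no skewing makes it larger. It is $p^{-3/4+o(1)}$ for the best skewing of bounded range. It is of order $p^{-1}$, the least possible, as soon as one extra address bit may be used without a restriction on the range.

Two points are left open. We have proved that Strategy D is optimal only among linear skewings, and we do not know whether nonlinear functions of the same bits can do better. Also, at fixed $R$ the bounds in Eqs.~(\ref{r3a}) and (\ref{r3b}) differ by a factor of order $(\log p)^{1/4}$, which comes from the length of the runs in Strategy L. Finally, all our results concern random accesses to an initially empty cache, and say nothing directly about the miss rates of particular programs.

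\begin{thebibliography}{99}
\bibitem{Seznec} A. Seznec, {\em A case for two-way skewed-associative caches}, Proc. ISCA (1993).
\bibitem{MR} S. N. Majumdar and J. Radhakrishnan, {\em Analytical studies of strategies for utilization of cache memory in computers}, arXiv:cond-mat/0001090.
\bibitem{BK} A. Z. Broder and A. R. Karlin, {\em Multilevel adaptive hashing}, Proc. SODA (1990).
\bibitem{KHK} Y. Kanizo, D. Hay and I. Keslassy, {\em Optimal fast hashing}, Proc. INFOCOM (2009).
\bibitem{FKK} M. Farach-Colton, A. Krapivin and W. Kuszmaul, {\em Optimal bounds for open addressing without reordering}, arXiv:2501.02305.
\bibitem{BaK} B. Bahmani and M. Kapralov, {\em Improved bounds for online stochastic matching}, Proc. ESA (2010).
\bibitem{Huang} Z. Huang, K. Lin, Q. Lou, X. Xiang and P. Yang, {\em Generalized balls into bins}, arXiv:2608.20924.
\bibitem{Mitz} M. Mitzenmacher, {\em Balanced allocations and double hashing}, arXiv:1209.5360.
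\bibitem{PTW} Y. Peres, K. Talwar and U. Wieder, {\em Graphical balanced allocations and the $(1+\beta)$-choice process}, Random Struct. Algorithms {\bf 47}, 760 (2015).
\bibitem{Oke} O. Okechukwu, {\em Local decisions, diffusive influence, and lower bounds for graphical balanced allocation}, arXiv:2609.38726.
\bibitem{ANS} D. Alistarh, G. Nadiradze and A. Sabour, {\em Dynamic averaging load balancing on cycles}, Proc. ICALP (2020).
\bibitem{Kra} D. Kraizberg, {\em Dynamic averaging on regular graphs}, arXiv:2607.00966.
\bibitem{EW} S. F. Edwards and D. R. Wilkinson, Proc. R. Soc. Lond. A {\bf 381}, 17 (1982).
\bibitem{CT} M. G. Crandall and L. Tartar, Proc. Amer. Math. Soc. {\bf 78}, 385 (1980).
\bibitem{Harris} T. E. Harris, Proc. Cambridge Philos. Soc. {\bf 56}, 13 (1960); for general independent variables, J. D. Esary, F. Proschan and D. W. Walkup, Ann. Math. Statist. {\bf 38}, 1466 (1967).
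\bibitem{CV} T. C. Christofides and E. Vaggelatou, J. Multivariate Anal. {\bf 88}, 138 (2004).
\end{thebibliography}

\end{document}
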